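# A short proof of strong convergence of a viscosity scheme for equilibrium, fixed point and variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou and Song studied a viscosity scheme in a Hilbert space that combines a monotone equilibrium problem, a nonexpansive mapping and an inverse-strongly monotone variational inequality, assumed to have a common solution. We give a short, self-contained proof of their strong convergence theorem, under parameter conditions implied by theirs. It consists of one estimate and one weak limit, and its only lemma is Minty's, which we prove. For a mixing weight $0<\mu<1$ we obtain their full conclusion. For $\mu=0$ and $\mu=1$ their statement is false as printed, and the same proof gives the correct limit.

**Key words.** Viscosity approximation; Equilibrium problem; Nonexpansive mapping; Variational inequality; Minty's lemma.

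**AMS subject classifications.** 47H05, 47H09, 47J25

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $f:C\to C$ is a *contraction* if it is Lipschitz with a constant $\kappa\in(0,1)$. A mapping $S:C\to C$ is *nonexpansive* if it is Lipschitz with constant $1$. We write $\operatorname{Fix}(S)$ for its fixed point set.

For $F:C\times C\to\mathbf R$, put
$$EP(F)=\{x\in C: F(x,y)\ge0\text{ for all }y\in C\}.$$
The usual conditions on $F$ are that, for all $x,y,v\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}F(sv+(1-s)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$. Such a mapping is monotone and $1/\alpha$-Lipschitz. Put
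$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and the point $P_Kx\in K$ is characterized by
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad(y\in K).\tag{1.1}$$
For $0<\lambda\le2\alpha$, the mapping $P_C(I-\lambda A)$ fixes each point of $VI(C,A)$ by (1.1). It is nonexpansive, since
$$\|(x-y)-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.$$

Iiduka and Takahashi [7] approximated points of $\operatorname{Fix}(S)\cap VI(C,A)$. Takahashi and Takahashi [13] treated $\operatorname{Fix}(S)\cap EP(F)$ by Moudafi's viscosity method [10]. Wang, Zhou and Song [14] combined the three problems in the following scheme, where $x_1\in C$ and $u_n\in C$:
$$\begin{cases}F(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\qquad(y\in C),\\[2mm] x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Su_n+(1-\mu)P_C(u_n-\lambda_nAu_n)\big).\end{cases}\tag{1.2}$$
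Under (A1)–(A4), the first line has a solution $u_n$ whenever $r_n>0$ [4]. Our proof applies to any sequences satisfying (1.2) and does not use this existence result.

Theorem 2.1 of [14] asserts, for $\mu\in[0,1]$ and under the conditions recalled in Corollary 2.2 below, strong convergence to a point of
$$\Gamma=\operatorname{Fix}(S)\cap EP(F)\cap VI(C,A).$$
The endpoints need a correction, because $S$ is absent from (1.2) when $\mu=0$ and $A$ is absent when $\mu=1$. Remark 2.3 gives counterexamples. The correct target is
$$\Omega=\begin{cases}EP(F)\cap VI(C,A),&\mu=0,\\ \Gamma,&0<\mu<1,\\ EP(F)\cap\operatorname{Fix}(S),&\mu=1.\end{cases}$$

The proof in [14] compares consecutive resolvents of $F$ and applies Suzuki's lemma [12] to obtain $x_{n+1}-x_n\to0$. It then estimates the residuals one at a time. It also uses the resolvent theory of [5], the demiclosedness principle and a lemma on recursive inequalities.

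Later methods are shorter. Maingé's lemma [8] replaces the comparison of consecutive iterates by a case distinction and an auxiliary index sequence. This method underlies the general theorems of Aoyama, Kimura and Kohsaka [1] and Aoyama and Kohsaka [2], and the sequence lemmas of Saejung and Yotkaew [11] and He and Yang [6]. It needs no conditions on successive differences of the parameters, so we do not claim their removal as new.

Closest to our argument is a device from the literature on split fixed point problems; see, for example, [16] (this attribution is from memory and may not be the earliest). There the residual divided by $\alpha_n$ is kept in the error term of Xu's lemma [15]. One proves that the upper limit of that term is finite, examines a subsequence attaining it, and then applies the lemma.

We also keep the residual, but we examine only the indices at which it fails to absorb the error. At those indices it is automatically $O(\alpha_n)$, and one weak limit shows that there are only finitely many of them. This removes the case distinction and index sequence of the first method, and the analysis of the upper limit in the second. No lemma on real sequences is needed. Moreover, one estimate supplies boundedness, all three residuals and the final recursion, and one lemma identifies the weak limit for all three problems. Thus resolvent theory and a separate demiclosedness principle are not needed either.

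The two tools we use are classical. The first is the identity
$$\Big\|\sum_ic_iv_i\Big\|^2=\sum_ic_i\|v_i\|^2-\sum_{i<j}c_ic_j\|v_i-v_j\|^2\qquad\Big(c_i\ge0,\ \sum_ic_i=1\Big),\tag{1.3}$$
which follows by expanding both sides. Its use to produce residuals is standard, as is the shift by a multiple of $\alpha_n$ in Step 1 below; compare [1, Lemma 4.2 and Theorem 5.5]. The second is Minty's lemma [9] in its form for bifunctions [4].

**Lemma 1.1.** *Let $G:C\times C\to\mathbf R$ satisfy* (A1)–(A4). *Then $EP(G)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup p$ and $\liminf_nG(v_n,y)\ge0$ for every $y\in C$, then $p\in EP(G)$.*

*Proof.* We claim that
$$EP(G)=\{p\in C:G(y,p)\le0\text{ for all }y\in C\}.$$
The inclusion $\subset$ follows from (A2). Conversely, let $p$ belong to the right side, let $y\in C$, and put $y_s=sy+(1-s)p$ for $0<s<1$. By (A1) and (A4),
$$0=G(y_s,y_s)\le sG(y_s,y)+(1-s)G(y_s,p)\le sG(y_s,y).$$
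Dividing by $s$ and using (A3) gives $G(p,y)\ge0$.

The claim and (A4) show that $EP(G)$ is closed and convex. For the last assertion, $C$ is weakly closed and $G(y,\cdot)$ is weakly lower semicontinuous. Hence $p\in C$ and
$$G(y,p)\le\liminf_nG(y,v_n)\le\liminf_n\big(-G(v_n,y)\big)\le0.\qquad\square$$

If $B:C\to H$ is monotone and continuous, then $G(x,y)=\langle Bx,y-x\rangle$ satisfies (A1)–(A4). For $B=A$ we have $EP(G)=VI(C,A)$. For $B=I-S$, which is monotone by the Cauchy–Schwarz inequality, testing with $y=Sx$ gives $EP(G)=\operatorname{Fix}(S)$. So Lemma 1.1 covers all three problems.

## 2. Main result

**Theorem 2.1.** *Let $F$ satisfy* (A1)–(A4), *let $f:C\to C$ be a contraction with constant $\kappa$, let $S:C\to C$ be nonexpansive, and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Let $\mu\in[0,1]$ and assume $\Omega\ne\emptyset$. Suppose that $r_n>0$, $0<a\le\lambda_n\le2\alpha$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$, and*
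$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf_n\beta_n\gamma_n>0,\qquad\liminf_nr_n>0.$$
*Then any sequences $\{x_n\}$, $\{u_n\}$ in $C$ satisfying* (1.2) *converge strongly to the unique point $z$ with $z=P_\Omega f(z)$.*

*Proof.* If $\mu=0$, replace $S$ by $I$. If $\mu=1$, replace $A$ by $0$. This changes neither (1.2) nor $\Omega$, and now $\Omega=\Gamma$ for every $\mu$.

By Lemma 1.1, $\Omega$ is closed and convex. The contraction $P_\Omega f$ of $C$ has a unique fixed point $z$. Put
$$w=f(z)-z,\qquad\theta=\tfrac12(1-\kappa^2),\qquad d_n=\|x_n-z\|,\qquad t_n=P_C(u_n-\lambda_nAu_n),$$
$$R_n=\|x_n-u_n\|^2+\mu\|x_n-Su_n\|^2+(1-\mu)\|x_n-t_n\|^2.$$

**Step 1.** *The sequences are bounded, and*
$$\|x_{n+1}-z-\alpha_nw\|^2\le(1-2\theta\alpha_n)d_n^2-\beta_n\gamma_nR_n.\tag{2.1}$$

Since $F(u_n,z)\le-F(z,u_n)\le0$, the choice $y=z$ in (1.2) gives $\langle z-u_n,u_n-x_n\rangle\ge0$. Equivalently,
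$$\|u_n-z\|^2\le d_n^2-\|x_n-u_n\|^2.\tag{2.2}$$
The same bound holds for $\|Su_n-z\|^2$ and $\|t_n-z\|^2$, because $S$ and $P_C(I-\lambda_nA)$ are nonexpansive and fix $z$. Now apply (1.3) to
$$x_{n+1}-z-\alpha_nw=\alpha_n\big(f(x_n)-f(z)\big)+\beta_n(x_n-z)+\gamma_n\mu(Su_n-z)+\gamma_n(1-\mu)(t_n-z),$$
keeping only the pairs $(i,j)=(2,3),(2,4)$ in the subtracted sum. The left side of (2.1) is then at most
$$(\alpha_n\kappa^2+\beta_n+\gamma_n)d_n^2-\gamma_n\|x_n-u_n\|^2-\beta_n\gamma_n\big(\mu\|x_n-Su_n\|^2+(1-\mu)\|x_n-t_n\|^2\big).$$
As $\beta_n\le1$, this proves (2.1).

Since $1-2\theta\alpha_n\le(1-\theta\alpha_n)^2$, (2.1) yields
$$d_{n+1}\le(1-\theta\alpha_n)d_n+\alpha_n\|w\|\le\max\{d_n,\|w\|/\theta\}.$$
So $\{x_n\}$ is bounded. By (2.2) and Lipschitz continuity, so are $\{u_n\}$, $\{t_n\}$, $\{f(x_n)\}$ and $\{Au_n\}$.

**Step 2.** *For each $\varepsilon>0$ and all sufficiently large $n$,*
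$$2\alpha_n\langle w,x_{n+1}-z\rangle\le\beta_n\gamma_nR_n+2\theta\alpha_n\varepsilon.\tag{2.3}$$

Suppose that (2.3) fails on an infinite set $J$. Both terms on its right side are nonnegative, so for $n\in J$ we have $\alpha_n>0$ and
$$\langle w,x_{n+1}-z\rangle>\theta\varepsilon,\qquad\beta_n\gamma_nR_n<2\alpha_n\|w\|d_{n+1}.\tag{2.4}$$
All limits in this step are taken along $J$. After shrinking $J$, we may assume $x_n\rightharpoonup p$.

The second inequality in (2.4) gives $R_n\to0$. Hence $u_n-x_n$, $Su_n-x_n$ and $t_n-x_n$ tend to $0$. (If $\mu\in\{0,1\}$, the difference missing from $R_n$ equals $u_n-x_n$.) Since $\alpha_n\to0$, (1.2) also gives $x_{n+1}-x_n\to0$. Thus $u_n\rightharpoonup p$ and $x_{n+1}\rightharpoonup p$.

For every $y\in C$,
$$\begin{aligned}F(u_n,y)&\ge r_n^{-1}\langle x_n-u_n,y-u_n\rangle\to0,\\ \langle Au_n,y-u_n\rangle&\ge\langle Au_n,t_n-u_n\rangle+\lambda_n^{-1}\langle u_n-t_n,y-t_n\rangle\to0,\\ \langle u_n-Su_n,y-u_n\rangle&\to0.\end{aligned}$$
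The first inequality is (1.2), and the second is (1.1) for the projection defining $t_n$. Lemma 1.1 now gives $p\in\Omega$. Since $z=P_\Omega f(z)$, (1.1) gives $\langle w,p-z\rangle\le0$. But the first inequality in (2.4) gives $\langle w,p-z\rangle\ge\theta\varepsilon$, a contradiction.

**Step 3.** *$x_n\to z$ and $u_n\to z$.*

Fix $\varepsilon>0$, and let (2.3) hold for $n\ge N$. The left side of (2.1) is at least $d_{n+1}^2-2\alpha_n\langle w,x_{n+1}-z\rangle$. Adding (2.1) and (2.3) therefore gives
$$d_{n+1}^2-\varepsilon\le(1-2\theta\alpha_n)(d_n^2-\varepsilon)\qquad(n\ge N).$$
The factors $1-2\theta\alpha_n$ lie in $(0,1]$ and $\sum_n\alpha_n=\infty$, so
$$d_{n+1}^2-\varepsilon\le(d_N^2-\varepsilon)\prod_{k=N}^n(1-2\theta\alpha_k)\to0.$$
As $\varepsilon$ is arbitrary, $d_n\to0$. Finally, $\|u_n-z\|\le d_n$ by (2.2). $\square$

The next corollary shows that Theorem 2.1 contains every valid case of [14, Theorem 2.1].

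**Corollary 2.2.** *Let $F,f,S,A$ be as in Theorem 2.1, with $\Gamma\ne\emptyset$, and let* (1.2) *hold. Assume the parameter conditions of* [14]*: $r_n>0$, $\lambda_n\in[a,b]$ with $0<a<b<2\alpha$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with sum $1$, and*
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf_n\beta_n<\limsup_n\beta_n<1,$$
$$\liminf_nr_n>0,\qquad r_{n+1}-r_n\to0,\qquad\lambda_{n+1}-\lambda_n\to0.$$
*If $0<\mu<1$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the fixed point of $P_\Gamma f$. If $\mu\in\{0,1\}$, this conclusion holds exactly when the fixed point of $P_\Omega f$ lies in $\Gamma$.*

*Proof.* We have $\Gamma\subset\Omega$ and $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$. So Theorem 2.1 applies, and both sequences converge to $z=P_\Omega f(z)$. The conclusion clearly requires $z\in\Gamma$. Conversely, if $z\in\Gamma$, then the point $z$ of $\Omega$ nearest to $f(z)$ is also the nearest point of $\Gamma$. For $0<\mu<1$, the condition $z\in\Gamma$ is automatic. $\square$

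**Remark 2.3.** The conclusion of [14] can fail at both endpoints. Take $H=C=\mathbf R$, $F=0$, $f\equiv1$ and $x_1=1$, so that $u_n=x_n$. Choose either $\mu=1$ and $S=A=I$, or $\mu=0$ and $S=A=0$. In both cases $\Gamma=\{0\}$, while $x_n=1$ for all $n$ and all admissible parameters.

## 3. Applications

The two convergence theorems in [14, Section 3] follow for $0<\mu<1$ by the substitutions used there. In this section $0<\mu<1$, and $F,f,S$ and $\alpha_n,\beta_n,\gamma_n,r_n$ satisfy the conditions of Theorem 2.1.

For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudo-contractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

**Theorem 3.1.** *Let $T$ be such a mapping, let $0<a\le\lambda_n\le1-k$, and assume that $D=\operatorname{Fix}(S)\cap EP(F)\cap\operatorname{Fix}(T)$ is nonempty. Let $x_1\in C$, let $u_n\in C$ satisfy the first line of* (1.2), *and put*
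$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Su_n+(1-\mu)((1-\lambda_n)u_n+\lambda_nTu_n)\big).$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the fixed point of $P_Df$.*

*Proof.* Put $A=I-T$. Expanding $\|Tx-Ty\|^2$ shows that $A$ is $\frac{1-k}2$-inverse-strongly monotone. Testing with $y=Tx$ gives $VI(C,A)=\operatorname{Fix}(T)$. The point $u_n-\lambda_nAu_n=(1-\lambda_n)u_n+\lambda_nTu_n$ lies in $C$, so the iteration is (1.2), and Theorem 2.1 applies. $\square$

**Theorem 3.2.** *Let $C=H$, and let $g:H\to\mathbf R$ be convex and Fréchet differentiable with $1/\alpha$-Lipschitz gradient. Let $0<a\le\lambda_n\le2\alpha$, and assume that $D=\operatorname{Fix}(S)\cap\operatorname{argmin}g$ is nonempty. For any $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Sx_n+(1-\mu)(x_n-\lambda_n\nabla g(x_n))\big)$$
*converges strongly to the fixed point of $P_Df$.*

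*Proof.* The Baillon–Haddad theorem [3] states that the gradient of such a function is $\alpha$-inverse-strongly monotone. Apply Theorem 2.1 with $F=0$ and $A=\nabla g$, for which $u_n=x_n$ and $VI(H,A)=\operatorname{argmin}g$. $\square$
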